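\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vZ}{\boldsymbol Z}
\newcommand{\vr}{\boldsymbol r}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\veps}{\boldsymbol\varepsilon}
\newcommand{\FDR}{\operatorname{FDR}}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\begin{center}
{\large Worst Case False Discoveries in the Stepwise Choice of Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Davies stops forward least squares regression when the probability that
Gaussian noise would do better than the next covariate exceeds $\alpha$. He
bounds the expected number of false discoveries by $\alpha/(1-\alpha)$ in two
special situations and suggests that this holds more generally. We find the
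worst cases when the irrelevant covariates are $q$ independent Gaussian noise
vectors of length $n$. Put $\lambda=-\log(1-\alpha)$ and let $q/n\to\infty$
with $\log q=o(n^{1/5})$. In Gaussian linear models with at most
$n/\sqrt{\log q}$ further covariates, which explain at most a fixed proportion
$R^2$ of the variance, the largest expected number of false discoveries is
asymptotic to $\lambda\log(1/(1-R^2))\log q$. Orthogonal covariates attain it.
For arbitrary data with a fixed number $k$ of further covariates the largest
value tends to $\lambda(\lfloor k/2\rfloor+1)$. Over all $n$, $q$ and data, the
supremum of the false discovery rate lies between $\alpha\log(1/\alpha)$ and
$\alpha\log(1/\alpha)+\alpha$.
\end{abstract}

\section{Introduction}
Forward stepwise regression repeatedly adds the covariate which most reduces
the sum of squared residuals. Davies \cite{D} stops as soon as the probability
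that Gaussian white noise would have done better exceeds $\alpha\in(0,1)$. This
paper asks how many of the covariates so chosen can in fact be white noise.

The data are a nonzero response $\vy\in\mathbb R^n$ and $k$ \emph{given}
covariates $\vx_1,\ldots,\vx_k$. To these are added $q$ \emph{noise} covariates
$\vZ_1,\ldots,\vZ_q$, which are $N(0,I_n)$ and independent of each other and of
the data. At step $j=0,1,\ldots$ there are $j$ covariates in the regression.
Let $V_j$ be the orthogonal complement of their span and $P_j$ the projection
onto $V_j$. Put
\[
\vr_j=P_j\vy,\quad s_j=\|\vr_j\|^2,\quad \ell_j=\log\frac{s_0}{s_j},\quad
T_j(\vv)=\frac{\langle\vv,\vr_j\rangle}{\|P_j\vv\|\,\|\vr_j\|},
\]
with $T_j(\vv)=0$ if $P_j\vv=0$. Including $\vv$ multiplies $s_j$ by
$1-T_j(\vv)^2$. Let $\rho_j$ be the largest value of $|T_j|$ among the
covariates, ties being broken by index.

For a fresh Gaussian vector $\vZ$ the variable $T_j(\vZ)^2$ has the beta
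distribution with parameters $1/2$ and $(n-j-1)/2$. This is D\"umbgen's result
in the appendix of \cite{D}. Write $G_{n-j}$ for its upper tail and define
$t_j>0$ by
\begin{equation}\label{rule}
G_{n-j}(t_j^2)=p_j=1-(1-\alpha)^{1/(k+q-j)}.
\end{equation}
The rule of \cite{D} includes the best covariate if $\rho_j\ge t_j$ and stops
otherwise. It ends without a comparison if $\vr_j=0$ or $j=\min(n-1,k+q)$. We
say that step $j$ is \emph{reached} if the comparison is made. Let $N$ be the
number of covariates included and $\nu$ the number of noise covariates among
them, the false discoveries. Put
\[
\FDR=\ex\big(\nu/\max(N,1)\big),\qquad \lambda=-\log(1-\alpha).
\]

Theorem~3.2 of \cite{D} concerns a Gaussian linear model. It puts the mean of
$\nu$ between $\alpha$ and $\alpha/(1-\alpha)$, conditionally either on no
given covariate being included or on all of them being included first. On the
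evidence of simulations it is suggested there that these conditions can be
weakened. The following results show what is lost when they are dropped. In the
first two $\alpha$ is fixed, $q/n\to\infty$ and $\log q=o(n^{1/5})$.

Consider Gaussian linear models with $k\le n/\sqrt{\log q}$ in which the signal
explains at most a fixed proportion $R^2$ of the variance. Over these models
\begin{equation}\label{main}
\sup\ex\nu\sim\lambda\,\log\frac1{1-R^2}\,\log q .
\end{equation}
The value is attained by orthogonal covariates, for which $\nu$ itself tends to
infinity at this rate. To keep the probability of a false discovery at a fixed
level, the term $-\log\log q$ in the asymptotic threshold of \cite{D} has to
become $+\log\log q$. Secondly, over arbitrary data with $k$ fixed,
$\sup\ex\nu\to\lambda(\lfloor k/2\rfloor+1)$, so two given covariates are enough
to double the count. Thirdly, over all $n,k,q$ and all data,
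\begin{equation}\label{fdr}
\alpha\log(1/\alpha)\le\sup\FDR\le\alpha\log(1/\alpha)+\alpha .
\end{equation}
The examples for the lower bound in (\ref{fdr}) have $n$ fixed and
$q\to\infty$. All the theorems concern the least squares procedure of \cite{D},
with no later deletion of covariates.

The method of \cite{D} is developed further in \cite{DD}. Kallummil and Kalyani
\cite{KK} use similar beta thresholds for orthogonal matching pursuit and divide
the level by the maximal number of steps. The closest work to (\ref{main}) is
that of Fletcher and Rangan \cite{FR}. They observed that the correlations of a
noise covariate with successive residuals are samples of a normalized Brownian
motion, and used this to justify thresholds of the form $(2+\delta)\log q$. We
use their representation. An analysis to that order cannot separate the value
$\alpha$ from $\alpha\log q$. What is added here is the exact factor, a finite
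sample bound for the beta statistics, and examples which attain the bound. Su
\cite{S1} locates the first false variable for Gaussian designs with effects of
equal size. The geometrically decreasing coefficients of our first example
resemble the power allocation of \cite{JB}. Leaving out one null variable is a
standard device in multiple testing \cite{BY}. The last step in the upper bound
of (\ref{fdr}) follows \cite{S2}, where the same expression bounds the false
discovery rate of the Benjamini--Hochberg procedure under a dependence
condition.

Section~2 gives two finite sample upper bounds. The three worst cases are found
in Sections~3.1, 3.2 and 3.3. The proofs of (\ref{cross}) and (\ref{path}) are
deferred to an appendix. Throughout, $\phi$ and $\bar\Phi$ are the standard
normal density and upper tail, and the $\ve_i$ are the coordinate vectors.

\section{Stepwise regression with noise covariates}
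No model is assumed in this section: the data are fixed and arbitrary.

\subsection{The next covariate}
After the first step the remaining noise covariates are no longer Gaussian,
because they are known to have lost earlier comparisons. This can only make the
rule more conservative.

\begin{theorem}\label{next}
Given the covariates included before step $j$, the probability that some
remaining noise covariate has $|T_j|\ge t_j$ is at most $\alpha$. The count
$\nu$ is stochastically bounded by the number of successes before the $(k+1)$th
failure in Bernoulli trials with success probability $\alpha$. Moreover
\[
\ex\nu\le\frac{(k+1)\alpha}{1-\alpha},\qquad
\FDR\le\alpha+\alpha\log(1/\alpha).
\]
\end{theorem}

\begin{proof}
Given the indices and values of the included covariates, the remaining noise
covariates are independent. Each has the law of $\vZ\sim N(0,I_n)$ conditioned
on $\mathcal C=\{|T_i(\vZ)|<\rho_i\text{ for all }i<j\}$. Spherical coordinates
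adapted to $V_0\supset\cdots\supset V_j$ give, for the unconditioned $\vZ$,
\begin{equation}\label{chain}
T_i=\sqrt{1-\rho_i^2}\;T_{i+1}\cos\varphi_i+\rho_i\sin\varphi_i .
\end{equation}
Here $\varphi_0,\ldots,\varphi_{j-1},T_j$ are independent and $\varphi_i$ has
density proportional to $\cos^{n-i-2}\varphi$ on $(-\pi/2,\pi/2)$. By symmetry
$|T_j|,|T_{j-1}|,\ldots,|T_0|$ is a Markov chain.

For $T_{i+1}=t\ge0$ the right side of (\ref{chain}) is $A\sin(\varphi_i+\psi)$,
where both $A$ and $\psi\in[0,\pi/2]$ increase with $t$. The event $|T_i|\le x$
says that $\varphi_i$ lies in an arc of the circle $\mathbb R/\pi\mathbb Z$
centred at $-\psi$. As $t$ grows, this arc shrinks and moves away from the mode
of a symmetric unimodal density, so its probability does not increase. The
chain is therefore stochastically monotone. By induction
$\pr(\mathcal C\mid|T_j|=t)$ is nonincreasing in $t$, and hence
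$\pr(|T_j|\ge t_j\mid\mathcal C)\le p_j$. At most $k+q-j$ noise covariates
remain, so (\ref{rule}) gives the first claim.

It follows that the indicators of including a noise covariate at successive
steps can be bounded by independent Bernoulli variables $\xi_1,\xi_2,\ldots$
with mean $\alpha$. At a failure the run includes a given covariate or ends.
This gives the stochastic bound and the bound on $\ex\nu$. The averages
$\bar\xi_j=(\xi_1+\cdots+\xi_j)/j$ form a reverse martingale, so
$\pr(\sup_j\bar\xi_j>x)\le\min(1,\alpha/x)$. Since
$\nu/\max(N,1)\le\sup_j\bar\xi_j$, integration over $0<x<1$ completes the proof.
\end{proof}

\subsection{The whole path}
Let $\nu(\Lambda)$ be the number of noise covariates included at steps with
$\ell_j\le\Lambda$. These are the steps at which the proportion of $s_0$
explained so far is at most $1-e^{-\Lambda}$.

A \emph{reduced run} is a run in which some noise covariates are withheld while
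the thresholds $t_j$ are unchanged. Theorem~\ref{next} holds for reduced runs
with the same proof. A withheld covariate $\vZ$ \emph{enters} at step $j$ if the
step is reached and $|T_j(\vZ)|>\max(\rho_j,t_j)$. Almost surely, the full run
agrees with the run withholding $\vZ_1$ until $\vZ_1$ first enters, and then
includes it. Hence
\begin{equation}\label{loo}
\ex\nu(\Lambda)=q\,\pr(\vZ_1\text{ enters the run withholding it at some }
\ell_j\le\Lambda).
\end{equation}

Condition on a reduced run and let $\vZ$ be withheld from it. Put
$z_j=\langle\vZ,\vr_j\rangle/\|\vr_j\|$. As $\langle\vr_i,\vr_j\rangle=s_j$ for
$i\le j$, we may write
\begin{equation}\label{ou}
z_j=U(\ell_j),
\end{equation}
where $U$ is the stationary Ornstein--Uhlenbeck process with covariance
$e^{-|\ell-\ell'|/2}$. This is the representation of \cite{FR}. An excursion of
$U$ above the level $\sqrt{2\log q}$ lasts a time of order $1/\log q$, which is
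the source of the logarithm in (\ref{main}).

Suppose that $q>n$ and $p=\lambda/(q-n)\le0.04$. Put
\[
B(\Lambda)=\min_{m=1,2,\ldots}\;p\,e^{\Lambda/m}
\Big(\sqrt m+\sqrt{\Lambda\log(2/p)}\Big)^2 .
\]
It is shown in the appendix that, conditionally on the reduced run, every
interval $I$ of length $\Lambda$ satisfies
\begin{equation}\label{cross}
\pr\big(|T_j(\vZ)|\ge t_j\text{ at some step reached with }\ell_j\in I\big)
\le B(\Lambda).
\end{equation}

\begin{theorem}\label{whole}
Let $q>n$ and $\lambda/(q-n)\le0.04$. For all $k$, all data and all
$\Lambda\ge0$,
\[
\ex\nu(\Lambda)\le qB(\Lambda).
\]
If the noise covariates are allowed to depend on each other in any way, then
still $\pr(\nu(\Lambda)\ge1)\le qB(\Lambda)$.
\end{theorem}

\begin{proof}
The first claim follows from (\ref{loo}) and (\ref{cross}). For the second,
apply (\ref{cross}) and the union bound to the run which withholds all the noise
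covariates.
\end{proof}

\section{False discoveries}
In Sections~3.1 and 3.2 we let $n\to\infty$, allow $\alpha$ to depend on $n$,
and assume
\begin{equation}\label{regime}
\frac qn\to\infty,\quad \log q=o(n^{1/5}),\quad \limsup\alpha<1,\quad
\log\frac1\alpha=o(\log q).
\end{equation}
The last condition is also imposed in \cite{D}. The exponent $1/5$ is not
claimed to be the best possible.

Define $u$ by $2\bar\Phi(u)=\lambda/q$. Then $u^2\sim2\log q$ and
$u^5=o(\sqrt n)$, and $2\bar\Phi(\sqrt{u^2+c})\sim e^{-c/2}\lambda/q$ for
bounded $c$. For a withheld $\vZ$, chi-squared tail bounds give
$\|P_j\vZ\|^2=n-j+O(u\sqrt n)$ for all $j$, outside an event of probability
$q^{-2}$. Outside this event
\begin{equation}\label{chi}
(n-j)T_j(\vZ)^2=z_j^2\,(1+o(u^{-2})),\qquad j\le n/2 .
\end{equation}
For $k\le n$ we have $p_j\sim\lambda/q$. It follows that, uniformly in
$j\le n/2$,
\begin{equation}\label{thr}
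(n-j)t_j^2=u^2+o(1)=2\log q-\log\log q-2\log\lambda-\log\pi+o(1).
\end{equation}

\subsection{Bounded signal to noise ratio}
Fix $R^2\in(0,1)$ and put $L=-\log(1-R^2)$. Let $\mathcal M_n$ be the class of
models
\[
\vy=\sum_{j=1}^k\beta_j\vx_j+\sigma\veps,\qquad k\le\frac n{\sqrt{\log q}},
\qquad\Big\|\sum_{j=1}^k\beta_j\vx_j\Big\|^2\le\frac{R^2}{1-R^2}\,n\sigma^2,
\]
with arbitrary fixed $\vx_j$, $\sigma>0$ and $\veps\sim N(0,I_n)$.

\begin{theorem}\label{snr}
Assume (\ref{regime}) and put $\mu=\lambda L\log q$. Then
\[
\sup_{\mathcal M_n}\ex\nu=(1+o(1))\mu,\qquad
\sup_{\mathcal M_n}\pr(\nu\ge1)=1-e^{-\mu}+o(1).
\]
One sequence of models with orthonormal covariates attains both values. If
$\mu\to\infty$, in particular if $\alpha$ is fixed, then for this sequence
$\nu/\mu\to1$ and $\nu(\Lambda)/\mu\to\Lambda/L$ in probability for each
$0<\Lambda<L$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Taking $m=\lceil\sqrt{\log q}\,\rceil$ shows that
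\begin{equation}\label{Basy}
B(\ell)\le(\ell+o(1))\,\frac{\lambda\log q}q
\end{equation}
uniformly for bounded $\ell$. Thus
$\ex\nu(\Lambda)\le(1+o(1))\lambda\Lambda\log q$ for fixed $\Lambda>0$.

For the second moment withhold $\vZ_2$. Let $\tau$ be the value of $\ell_j$ at
the step which includes $\vZ_1$, or $\infty$ if there is none. By (\ref{cross}),
applied to the run withholding both covariates, $\pr(\tau\le\ell)\le B(\ell)$.
By (\ref{cross}) again, the probability that $\nu(\Lambda)$ counts first $\vZ_1$
and later $\vZ_2$ is at most $\ex(B(\Lambda-\tau);\tau\le\Lambda)$. Now
$\ex(\Lambda-\tau)_+=\int_0^\Lambda\pr(\tau\le\ell)\,d\ell$. Using (\ref{Basy})
twice and counting both orders gives
\begin{equation}\label{second}
\ex\big(\nu(\Lambda)(\nu(\Lambda)-1)\big)\le(1+o(1))(\lambda\Lambda\log q)^2 .
\end{equation}

Fix $\delta>0$. Let $s_*$ be the sum of squared residuals after regression on
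all the given covariates, and let $n'\sim n$ be its degrees of freedom. Then
$s_0\le e^{L+\delta/2}s_*$ outside an event of probability exponentially small
in $n$. The fraction of $s_*$ explained by $m_0=o(n)$ specified noise covariates
is beta distributed with parameters $m_0/2$ and $(n'-m_0)/2$. It exceeds
$1-e^{-\delta/2}$ with probability at most $e^{-cn}$, where $c=c(\delta)>0$.
Take $m_0=\lfloor cn/(2\log q)\rfloor$ and a union bound over the sets of this
size. Outside an event of probability $e^{-c'n}$, the inequality
$\ell_j>L+\delta$ then requires more than $m_0$ noise covariates. Hence
\[
\ex\nu\le\ex\nu(L+\delta)+n\,\pr(\nu(L+\delta)>m_0)+ne^{-c'n}.
\]
By (\ref{second}) the middle term is $O(\mu^2\log^2q/n)=o(\mu)$. The last term
is also $o(\mu)$.

Let $\pi_0$ be the probability, given $\vy$, that $\vZ_1$ enters the run which
withholds all the noise covariates. Then
\begin{equation}\label{none}
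\pr(\nu=0)=\ex(1-\pi_0)^q ,
\end{equation}
and $\pi_0\le B(L+\delta)$ whenever $s_0\le e^{L+\delta}s_*$. Letting
$\delta\to0$ proves both upper bounds, uniformly over $\mathcal M_n$.

\emph{The example.} Fix $\zeta\in(0,1)$ and put $w=u^2+\zeta$. Take $\sigma=1$,
$\vx_j=\ve_j$ and $\beta_j>0$ with
\begin{equation}\label{beta}
\beta_j^2=(w-2)\Big(\frac{n-j}{n-k}\Big)^{w-1}-1,\qquad j=1,\ldots,k .
\end{equation}
If $kw/n\to L'$ then $\sum\beta_j^2/n\to e^{L'}-1$. Choose the largest $k$ for
which the model belongs to $\mathcal M_n$, so that $k\sim nL/w$.

Fix $0<2\delta<\Lambda<L$ and withhold any fixed set of noise covariates. It is
shown in the appendix that the following holds with probability tending to one.
\begin{equation}\label{path}
\parbox{0.82\textwidth}{Every subinterval of $[\delta,\Lambda]$ of length
$u^{-3}$ contains $\ell_j$ for a step $j\le n/2$ at which a covariate is
included and $(n-j)\rho_j^2\le w+\zeta$.}
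\end{equation}
Condition on such a run and use (\ref{ou}). For fixed $\Lambda'>0$ it is known
\cite{P,MS} that
\[
\pr\Big(\sup_{0\le\ell\le\Lambda'}|U(\ell)|\ge v\Big)\sim\Lambda'v\phi(v),
\qquad v\to\infty .
\]
Take $v^2=w+3\zeta$, so that $v\phi(v)\sim e^{-2\zeta}\lambda\log q/q$. Suppose
that $|U|\ge v$ somewhere in $[\delta,\Lambda-\delta]$. A step as in
(\ref{path}) follows within time $u^{-3}$ of the first such point. Over this
time the drift of $U$ from the level $v$ is $O(u^{-2})$ and its standard
deviation is $O(u^{-3/2})$. Both are $o(1/u)$. By the strong Markov property
$z_j^2\ge w+2\zeta$ at that step with conditional probability tending to one.
By (\ref{chi}) the withheld covariate then enters. It therefore enters at some
$\ell_j\le\Lambda$ with probability at least
\[
(1-o(1))\,e^{-2\zeta}(\Lambda-2\delta)\,\frac{\lambda\log q}q .
\]

Here $\delta$ is arbitrary, and by a diagonal argument we may let $\zeta$ tend
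to zero slowly with $n$. Then (\ref{loo}) gives
$\ex\nu(\Lambda)\ge(1-o(1))\mu\Lambda/L$ for every $\Lambda<L$, and
(\ref{none}) gives $\pr(\nu=0)\le e^{-\mu}+o(1)$. These match the upper bounds.
If $\mu\to\infty$ then (\ref{second}) shows that $\nu(\Lambda)$ has variance
$o(\mu^2)$, so $\nu(\Lambda)/\mu\to\Lambda/L$. Finally $\nu\ge\nu(\Lambda)$ and
$\ex\nu\le(1+o(1))\mu$ imply $\nu/\mu\to1$.
\end{proof}

To make the largest probability of a false discovery tend to $\gamma\in(0,1)$
one must take $\lambda\sim-\log(1-\gamma)/(L\log q)$. The threshold (\ref{thr})
then becomes
\[
2\log q+\log\log q+2\log L-2\log(-\log(1-\gamma))-\log\pi+o(1).
\]
Under (\ref{regime}), this largest probability tends to zero if and only if
$\alpha\log q\to0$.

The coefficients (\ref{beta}) satisfy
$\beta_j^2\sim2\log q\,(1+\sum_{i>j}\beta_i^2/n)$. After a change of scale this
is the boundary of the consistency condition for orthogonal covariates in
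Section~3.1 of \cite{D}. For fixed $\alpha$ the first noise covariate is
included while $\ell_j=o(1)$ in probability. Any other stopping rule applied to
this example must therefore include noise or explain a vanishing proportion of
$s_0$.

\subsection{A fixed number of given covariates}
The last example has many given covariates. If the data are arbitrary, a few
correlated ones already raise the count.

\begin{theorem}\label{fixed}
Let $k$ and $\alpha$ be fixed and assume (\ref{regime}). Then
\[
\sup_{\vy,\vx_1,\ldots,\vx_k}\ex\nu\to\lambda(\lfloor k/2\rfloor+1).
\]
\end{theorem}

\begin{proof}
Withhold $\vZ_1$ and let $E$ be the span of $\vy,\vx_1,\ldots,\vx_k$. With
probability tending to one, uniformly in the data, three things hold. The run
includes at most $u^2$ noise covariates, by Theorem~\ref{next}. The projections
of $\vZ_2,\ldots,\vZ_q$ onto $E$ have length $O(u)$. Every matrix formed from at
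most $u^2$ of these covariates has smallest singular value at least $\sqrt n/2$,
by (\ref{sv}) in the appendix. Off this event $\vZ_1$ enters with conditional
probability at most $p$ times the number of steps reached. That number has a
bounded second moment by Theorem~\ref{next}, so the contribution to $\ex\nu$ is
$o(1)$.

On the event, projecting out the included noise covariates multiplies every
squared length in $E$ by $1-O(\kappa)$, where $\kappa=u^4/n$. The same is then
true of squared distances to the span of any set of given covariates. The noise
covariates thus change $\ell_j$ and each $T_j(\vx_i)$ by $O(\kappa)$. Note that
$\sqrt n\,\kappa=o(1/u)$.

Divide the run into at most $k+1$ stages according to the number of given
covariates included. Call a stage \emph{low} if $n\max_iT_j(\vx_i)^2\le3u^2$
when the noise covariates are left out of the regression. By (\ref{chi}) the
probability that $\vZ_1$ enters during any other stage is $o(1/q)$. A low stage,
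together with the step which ends it, increases $\ell_j$ by $O(\kappa)$. By
(\ref{cross}) with $m=1$, a block of consecutive low stages contributes at most
$(1+o(1))\lambda/q$. There are at most $\lfloor k/2\rfloor+1$ maximal blocks,
which proves the upper bound.

For the lower bound put $m=\lfloor k/2\rfloor$ and $w=u^2+\zeta$. Let
$\vy=\sum_{j=1}^{2m+1}c_j\ve_j$, where
\[
\sum_{j>2i}c_j^2=2^{-i}\quad(0\le i\le m),\qquad
c_{2i+1}^2=2^{-i}w/n\quad(0\le i<m).
\]
For $1\le i\le m$ put $\vx_{2i-1}=\ve_{2i-1}$ and
$\vx_{2i}=c_{2i}\ve_{2i-1}-c_{2i-1}\ve_{2i}$. If $k$ is odd put $\vx_k=\ve_n$.

Once $\vx_1,\ldots,\vx_{2i}$ have been included, with $i<m$, the squared partial
correlation of $\vx_{2i+1}$ is $w/n$. Those of the other given covariates are at
most $w/(2n)$. Once $\vx_{2i+1}$ has been included, that of $\vx_{2i+2}$ is
$1/2+o(1)$ and the others are $O(w/n)$. By (\ref{thr}) and the bound on the
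effect of the noise, the run includes $\vx_1,\ldots,\vx_{2m}$ in this order.

Consider the $m$ steps which include $\vx_1,\vx_3,\ldots,\vx_{2m-1}$, and the
step at which the run stops. By (\ref{chi}), $\vZ_1$ enters at any of them with
$z_j^2\ge w+\zeta$. These $m+1$ values of $z_j$ have correlations at most
$2^{-1/2}+o(1)$, so two of the events occur together with probability $o(1/q)$.
Thus $\liminf\ex\nu\ge(m+1)\lambda e^{-\zeta}$ for every $\zeta>0$.
\end{proof}

\subsection{False discovery rate}
In the next example the first false discovery usually ends the run.

\begin{theorem}\label{rate}
Fix $\alpha$, $k\ge1$ and $n\ge k+2$, and let $q\to\infty$. There are data with
orthonormal given covariates for which
\[
\liminf\FDR\ge\alpha\sum_{j=1}^k\frac{(1-\alpha)^j}j .
\]
Consequently (\ref{fdr}) holds.
\end{theorem}

\begin{proof}
Now $t_j\to1$ and $qp_j\to\lambda$. Take $\vx_j=\ve_j$ and
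$\vy=\sum_{j=1}^{k+1}c_j\ve_j$, with $c_{j+1}^2=t_j^2\sum_{i>j}c_i^2$ for
$0\le j<k$. For large $q$ the run without noise includes $\vx_1,\ldots,\vx_k$ in
order, with $\rho_j=t_j$. Let $A_j$ be the event that a withheld $\vZ$ enters it
at step $j$, so that $\pr(A_j)=p_j$. In (\ref{chain}) the density of $\varphi_i$
is bounded and the amplitude $A$ is at most one. Hence $\pr(A_i\mid A_j)\to0$
for $i<j$, and $\pr(A_0\cup\cdots\cup A_{j-1})\sim j\lambda/q$. In the full run
the first noise covariate is therefore included at step $j<k$ with probability
tending to $\alpha(1-\alpha)^j$.

Suppose that $A_j$ occurs and $\vZ$ is included at step $j$. Put
$\hat\vr=\vr_j/\|\vr_j\|$. Up to sign, $P_j\vZ$ has direction
$\hat\vr\cos\vartheta+\boldsymbol\omega\sin\vartheta$ with
$0\le\vartheta\le\pi/2$. Given $\vartheta$, the vector $\boldsymbol\omega$ is
uniform on the unit sphere of $V_j\cap\hat\vr^\perp$, a space of dimension at
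least two. Write a remaining given covariate as
$\vx=\hat\vr\cos\vartheta'+\boldsymbol a\sin\vartheta'$, where $\boldsymbol a$
is a unit vector in this space and $\sin\vartheta'\ge\sin\vartheta$.

The new residual has direction
$\hat\vr\sin\vartheta-\boldsymbol\omega\cos\vartheta$. The component of $\vx$
along it has length at most $2\sin\vartheta'$. The component orthogonal to
$\hat\vr$ and $\boldsymbol\omega$ has squared length
$(1-\langle\boldsymbol a,\boldsymbol\omega\rangle^2)\sin^2\vartheta'$. Hence
\[
T_{j+1}(\vx)^2\le\frac4{5-\langle\boldsymbol a,\boldsymbol\omega\rangle^2},
\]
which reaches $t_{j+1}^2$ with conditional probability $o(1)$. A union bound
over the $q$ noise covariates shows that, outside an event of probability
$o(1)$, no given covariate passes the threshold at step $j+1$. By
Theorem~\ref{next}, with conditional probability at least $1-\alpha$ no noise
covariate does so either.

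The run thus ends with $\nu=1$ and $N=j+1$ with probability at least
$\alpha(1-\alpha)^{j+1}-o(1)$. Summation over $j<k$ gives the first claim. As
$k\to\infty$ the bound tends to $\alpha\log(1/\alpha)$, and Theorem~\ref{next}
supplies the other half of (\ref{fdr}).
\end{proof}

For large $k$ and $q$ the last covariate included in this example is noise with
probability at least about $1-\alpha$. It is significant given all the other
included covariates, so one final check of each covariate against the others
would retain it.

\section{Appendix}
{\bf Proof of (\ref{cross})}.\\
We first show that for $v,\eta\ge0$, $a>1$ and $g=2\bar\Phi(v)$,
\begin{equation}\label{oubound}
\pr\Big(\sup_{0\le\ell\le\eta}|U(\ell)|\ge v\Big)
\le\frac a{a-1}\,g+a\eta\,g\log\frac2g .
\end{equation}
The generator of $U$ is $\mathcal Af=(f'\phi)'/(2\phi)$. Put
$h=\phi/\bar\Phi$ and $f(z)=(\bar\Phi(v)/\bar\Phi(z))^a$. Since $h'=h(h-z)$ and
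$h\ge\max(z,0)$,
\[
\mathcal Af=\tfrac a2\,hf\,\big((a+1)h-2z\big)\ge0 .
\]
Apply Dynkin's formula up to the first time that $U\ge v$, and use stationarity:
\[
\pr\Big(\sup_{[0,\eta]}U\ge v\Big)
\le\ex\min\big(1,f(U(0))\big)+\eta\int_{-\infty}^v\phi\,\mathcal Af
\le\Big(\frac a{a-1}+\frac{a\eta}2h(v)^2\Big)\bar\Phi(v).
\]
As $h(v)$ is the mean of $U(0)$ given $U(0)\ge v$, Jensen's inequality applied
to $e^{h(v)U(0)}$ gives $e^{h(v)^2}\le e^{h(v)^2/2}/\bar\Phi(v)$. Thus
$h(v)^2/2\le\log(2/g)$, and (\ref{oubound}) follows by symmetry.

Define $\bar t_j$ by $G_{n-j}(\bar t_j^2)=p$. These numbers increase with $j$,
and $\bar t_j\le t_j$ because $p_j\le p$. Consider steps $j_0\le j\le j_1$, all
reached, with $\ell_{j_1}-\ell_{j_0}\le\eta$. Put $x=\bar t_{j_0}^2$. Let $W_j$
be the squared length of the projection of $\vZ$ onto $V_j\cap\vy^\perp$. Then
$T_j(\vZ)^2=z_j^2/(z_j^2+W_j)$ and $W_j\ge W_{j_1}$. Moreover $W_{j_1}$ is
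independent of $(z_j)_{j\le j_1}$, since $V_{j_1}\cap\vy^\perp$ is orthogonal to
these $\vr_j$.

If $|T_j(\vZ)|\ge t_j$ then $|z_j|\ge v=(W_{j_1}x/(1-x))^{1/2}$. The mean of
$2\bar\Phi(v)$ is $p'=G_{n-j_1}(x)\ge p$. Apply (\ref{oubound}) given $W_{j_1}$,
use the concavity of $g\log(2/g)$ and optimize over $a$. The probability that
$|T_j(\vZ)|\ge t_j$ at one of these steps is then at most
\begin{equation}\label{segment}
p'\Big(1+\sqrt{\eta\log(2/p)}\Big)^2 .
\end{equation}

It remains to bound $p'$. A change of variable in the beta integral gives
\[
G_d(x)=\kappa_d(1-x)^{(d-1)/2}\int_0^1\big(1-(1-x)t^{2/(d-1)}\big)^{-1/2}dt,
\quad\kappa_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)} .
\]
The integral increases with $d$, and
$\kappa_{d-1}/\kappa_d\le\kappa_{d-1}/\kappa_{d+1}=d/(d-1)$. Let $j_0\le j<j_1$
and $d=n-j$, so that $d\ge3$. The function $t\mapsto\bar\Phi(\sqrt t)$ is
convex, whence
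\[
G_d(2/d)=\ex\,2\bar\Phi\Big(\sqrt{2\chi^2_{d-1}/(d-2)}\Big)
\ge2\bar\Phi(2)>0.04 .
\]
Hence $\bar t_j^2\ge2/d$ and $d/(d-1)\le(1-\bar t_j^2)^{-1/2}$. A covariate was
included at step $j$, so
\[
\frac{G_{d-1}(x)}{G_d(x)}\le\frac1{1-\bar t_j^2}\le\frac{s_j}{s_{j+1}} .
\]
Multiplying over $j$ gives $p'\le pe^\eta$. Divide $I$ into $m$ intervals of
length $\eta=\Lambda/m$ and add the bounds (\ref{segment}). This proves
(\ref{cross}).\qed

\bigskip\noindent
{\bf Proof of (\ref{path})}.\\
Two standard facts are used. For $k$ independent real variables, the number
which exceed $x$ differs from its mean by $O_P(\sqrt k)$ uniformly in $x$; this
follows from symmetrization and L\'evy's inequality. For an $a\times b$ standard
Gaussian matrix $A$, with probability at least $1-2e^{-t^2/2}$ all unit vectors
$\vv$ satisfy
\begin{equation}\label{sv}
\sqrt a-\sqrt b-t\le\|A\vv\|\le\sqrt a+\sqrt b+t ,
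\end{equation}
see \cite{DS}.

\emph{The observed coefficients.} Put
\[
S(x)=\{j\le k:|y_j|>x\},\quad Q(x)=\sum_{j\le n,\;j\notin S(x)}y_j^2,\quad
D(x)=Q(x)-(n-|S(x)|)\frac{x^2}w .
\]
Let $\theta_1=\beta_k=\sqrt{w-3}$, and let $\theta_0\sim ue^{L/2}$ be the value
which (\ref{beta}) gives for $\beta_0$. We show that for each small $\eta>0$,
uniformly in $x$,
\begin{equation}\label{profile}
\begin{aligned}
D(x)&\le o_P(n/w)&&\text{if }x\ge(1+\eta)u,\\
|D(x)|&=o_P(n/w)&&\text{if }(1+\eta)u\le x\le\theta_0-\eta u .
\end{aligned}
\end{equation}
The function $M(\theta)=(n-k)\big((\theta^2+1)/(w-2)\big)^{1/(w-1)}$ satisfies
$M(\beta_j)=n-j$. For $\theta$ of exact order $u$,
\begin{equation}\label{M}
M\sim n,\qquad M'\sim\frac{2n}{w\theta},\qquad M''\sim-\frac{2n}{w\theta^2},
\qquad M'''=O(n/u^5).
\end{equation}
As $\|\vy\|^2\sim ne^L\sim n\theta_0^2/w$ in probability, $D(x)$ is negative for
all $x>2\theta_0$ with probability tending to one. For $x\le2\theta_0$ put
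$c=x^2/w=O(1)$ and $\psi(t)=(t^2-c)1\{|t|\le x\}$. Then
\[
D(x)=\sum_{j>k}(y_j^2-c)+\sum_{j\le k}\psi(y_j),
\]
and $\psi$ has total variation $O(u^2)$. Replace the sums by their means, and
the second mean by an integral. This gives $D(x)=I(\theta_0)+O_P(u\sqrt n)$
uniformly in $x$, where
\[
I(\Theta)=(n-k)(1-c)+\int_{\theta_1}^\Theta\ex\psi(\theta+\xi)\,M'(\theta)\,
d\theta,\qquad\xi\sim N(0,1).
\]
The error is $o_P(n/w)$. For $\theta\ge\theta_1$ we have
$\ex\psi(\theta+\xi)\ge-e^{-u^2/4}$, so raising $\Theta$ by $O(u)$ lowers $I$ by
at most $o(n/w)$. Both parts of (\ref{profile}) therefore follow if
$I(\Theta)=o(n/w)$ whenever $x\ge(1+\eta)u$ and $x+\eta u\le\Theta=O(u)$.

In this range the values $|\xi|>\eta u/2$ contribute $o(n/w)$. For the other
values of $\xi$ the integral over $\theta$ equals
\[
\Psi(\xi)=\int_{\theta_1}^{x-\xi}\big((\theta+\xi)^2-c\big)M'(\theta)\,d\theta .
\]
Differentiation and (\ref{M}) give $\Psi'''=O(n/u^3)$ and
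\[
\Psi''(0)=(x^2-c)M''(x)-2xM'(x)+2\int_{\theta_1}^xM'
=-\frac{6n}w(1+o(1))+2\int_{\theta_1}^xM' .
\]
Taylor's formula now yields
\[
I(\Theta)=(n-k)(1-c)+\int_{\theta_1}^x(\theta^2+1-c)M'(\theta)\,d\theta
-\frac{3n}w+o(n/w).
\]
A primitive of $(\theta^2+1)M'$ is $(\theta^2+1)M/w$. The right side is thus
$\big(M(x)+2(n-k)-3n\big)/w+o(n/w)=o(n/w)$, which proves (\ref{profile}).

By (\ref{M}) an interval of length one contains $O(n/u^3)$ of the $\beta_j$.
Hence, with probability tending to one,
\begin{equation}\label{count}
\max_{j\le k}|y_j|\le Cu,\qquad
\#\{j\le k:x-t\le|y_j|\le x\}\le\frac{Cnt}{u^3}+\sqrt n
\quad\text{for all }x,t\ge0 .
\end{equation}

\emph{The effect of the noise.} Let $H^*$ be the set of noise covariates
included at steps with $\ell_j\le\Lambda$. By (\ref{cross}) and (\ref{Basy}),
$\ex|H^*|=O(u^2)$. By Markov's inequality it is enough to work on the event
$|H^*|\le C_0u^2$, where $C_0$ is an arbitrary constant. The constants $C$ may
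depend on $C_0$.

Write $Z_H$ for the matrix with columns $\vZ_i$, $i\in H$, and $Z_{W,H}$ for its
rows in $W$. Let $\vy^S$ be $\vy$ with the coordinates in $S$ set to zero.
Condition on $\vy$. With probability tending to one the following hold for all
$H$ with $|H|\le C_0u^2$.
\begin{itemize}
\item[(a)] The last $n-k$ rows of $Z_H$ have smallest singular value at least
$\sqrt n/2$.
\item[(b)] $\|Z_H^T\vy^{S(x)}\|\le Cu^2\sqrt n$ for all $x$.
\item[(c)] The operator norm of $Z_{W,H}$ is at most $\sqrt{|W|}+Cu^2$ for every
set $W=\{j\le k:x-t\le|y_j|\le x\}$.
\item[(d)] The Frobenius norm of $Z_{J,H}$ is at most $Cu^2$ for every set $J$
of $\lceil u\rceil$ rows.
\end{itemize}
Indeed (b) follows from Gaussian tail bounds for at most $q(k+1)$ inner
products. The others follow from (\ref{sv}), chi-squared tail bounds and a union
bound over $e^{O(u^4)}$ choices.

Let $Y_i$ be the length of row $i$ of $Z_{H^*}$, and let $J$ index the
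$\lceil u\rceil$ longest of the first $k$ rows. By (d), $Y_i\le Cu^2$ for all
$i\le k$, and $Y_i\le Cu^{3/2}$ if also $i\notin J$.

Consider the steps with $\ell_j\le\Lambda$ and the one which follows them. Let
$S$ and $H\subset H^*$ index the given and the noise covariates in the
regression at such a step. We prove by induction on $j$ that, for a large
constant $K$,
\begin{equation}\label{induct}
\|Z_H^T\vy^S\|\le Ku^2\sqrt n .
\end{equation}
First note what (\ref{induct}) implies. Let $\tilde Z$ be $Z_H$ with the rows in
$S$ set to zero. Then
$\vr_j=\vy^S-\tilde Z(\tilde Z^T\tilde Z)^{-1}Z_H^T\vy^S$, and the eigenvalues
of $\tilde Z^T\tilde Z$ are at least $n/4$ by (a). For $i\le k$, $i\notin S$, we
have $1-4Y_i^2/n\le\|P_j\ve_i\|^2\le1$. The score
$a_i=\sqrt{s_j}\,|T_j(\ve_i)|$ and the sum of squares therefore satisfy
\begin{equation}\label{score}
\big|a_i-|y_i|\big|\le CKu^2Y_i/\sqrt n,\qquad s_j=\|\vy^S\|^2-O(K^2u^4),
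\end{equation}
with $C$ independent of $K$. For $i\notin J$ the error in the score is at most
$\omega=CKu^{7/2}/\sqrt n$.

Assume (\ref{induct}) at all earlier steps. Let $x$ be the largest $|y_i|$ with
$i\le k$ and $i\notin S\cup J$, or zero if there is none. Each
$i\in S\setminus J$ had the best score when it was chosen, so
$|y_i|\ge x-2\omega$. Thus $S$ and $S(x)$ differ only within $J\cup W$, where
$W=\{i\le k:x-2\omega\le|y_i|\le x\}$. By (\ref{count}), $|W|\le CK\sqrt{nu}$.
Since $\sqrt{nu}\ge u^4$ for large $n$, (b), (c) and (d) give
\begin{align*}
\|Z_H^T\vy^S\|&\le Cu^2\sqrt n+Cu\sqrt{|W|}\big(\sqrt{|W|}+u^2\big)+Cu^{7/2}\\
&\le C(1+Ku^{-1/2})\,u^2\sqrt n .
\end{align*}
With $K=2C$ and $n$ large this proves (\ref{induct}).

\emph{Conclusion.} By (\ref{score}) every score is within
$O(u^4/\sqrt n)=o(1/u)$ of $|y_i|$. Now let $x$ be the largest $|y_i|$ with
$i\le k$ and $i\notin S$, or zero if there is none. The same comparison of
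scores, with (\ref{count}), shows that $S$ and $S(x)$ differ in $O(u\sqrt n)$
indices. Hence
\[
s_j=Q(x)+O(u^3\sqrt n),\qquad n-j=n-|S(x)|+O(u\sqrt n).
\]
Both relative errors are $o(u^{-2})$, because $u^5=o(\sqrt n)$.

The function $Q$ is nondecreasing and $s_0\sim ne^L$. On the range of the second
line of (\ref{profile}) we have $Q(x)\sim nx^2/w$. So for small enough $\eta$,
$\ell_j\le\Lambda$ implies $x\ge(1+\eta)u$, and $\ell_j\ge\delta$ implies
$x\le\theta_0-\eta u$. For $\ell_j\le\Lambda$ we obtain
\[
(n-j)\max_{i\le k}T_j(\ve_i)^2=(1+o(u^{-2}))\,\frac{(n-|S(x)|)x^2}{Q(x)} .
\]
By (\ref{profile}) this is at least $w-o_P(1)$, and it equals $w+o_P(1)$ if also
$\ell_j\ge\delta$. Moreover $j\le k+C_0u^2\le n/2$. By (\ref{thr}) the run does
not stop while $\ell_j\le\Lambda$. Every step in $[\delta,\Lambda]$ which
includes a given covariate has $(n-j)\rho_j^2\le w+\zeta$.

Including a given covariate increases $\ell_j$ by $O(u^2/n)$, as all scores are
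$O(u)$. A succession of noise covariates leaves $S$ unchanged, so by
(\ref{score}) it increases $\ell_j$ by $O(u^4/n)$. Both increments are
$o(u^{-3})$, and (\ref{path}) follows.\qed

\end{document}
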